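# Separation and Fenchel duality in an inner product space with no infinite-dimensional separable quotient

Claude

*Autonomous unpublished manuscript*

We construct an incomplete real inner product space in which every closed convex set with empty interior lies in a closed hyperplane. In this space, any two disjoint nonempty closed convex sets can be separated by a nonzero continuous linear functional. Fenchel duality holds for two proper convex lower semicontinuous functions whenever their domains cannot be so separated, and there is no totally Fenchel unstable pair in the sense of Simons. The space is a Baire space with no infinite-dimensional separable quotient. The construction uses only the usual axioms of set theory (ZFC), so the separable quotient problem for normed spaces has a negative answer in ZFC.

*Keywords:* Separation theorem; Support point; Fenchel duality; Lagrange multipliers; Separable quotient problem

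*Mathematics Subject Classifications 2020:* 46A22; 46B26; 46N10; 90C46

## 1. Introduction

In $\mathbb R^n$, an epigraph and a hypograph lying below it can always be separated. Fenchel duality can therefore fail only because of a "vertical hyperplane", that is, one that separates the domains of the two functions. In infinite dimensions there may be no separating hyperplane at all. Simons [18] used his Hahn–Banach–Lagrange theorem to give exact conditions for duality in normed and locally convex spaces. He also found, on $\ell_2$, a *totally Fenchel unstable* pair: two functions that satisfy Fenchel duality, but lose it under every nonzero continuous linear perturbation. Boţ and Löhne [7] proved that $\mathbb R^n$ carries no such pair.

This article asks whether infinite dimension alone forces these phenomena in a normed space, and shows that it does not.

We say that nonempty subsets $A,B$ of a normed space $E$ *can be separated* if $\sup_A x^*\le\inf_B x^*$ for some $x^*\in E^*\setminus\{0\}$. A point $x\in A$ is a *support point* of $A$ if $A$ and $\{x\}$ can be separated. As in [18], the hyperplane is allowed to contain the sets. We write $\mathfrak c$ for the cardinality of $\mathbb R$.

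**THEOREM 1.1** *The Hilbert space $\ell_2(\mathfrak c)$ has a proper dense subspace $X$ that is a Baire space and has the following properties.*

(a) *Every closed convex subset of $X$ with empty interior lies in a closed hyperplane. Every boundary point of a closed convex subset of $X$ is a support point.*

(b) *Any two disjoint nonempty closed convex subsets of $X$ can be separated.*

(c) *If $f,g$ are proper, convex and lower semicontinuous on $X$, and their domains cannot be separated, then, for all $x^*\in X^*$,*
$$(f+g)^*(x^*)=\min\{f^*(y^*)+g^*(z^*):\ y^*+z^*=x^*\}.\tag{1.1}$$

(d) *There is no totally Fenchel unstable pair on $X$.*

(e) *No quotient of $X$ by a closed subspace is both infinite-dimensional and separable. Every dense subspace of $X$ is barrelled.*

Properties (a)–(d) hold in $\mathbb R^n$, and properties of this kind are usually regarded as marks of finite dimension; see [3, section 10.2]. All four fail in $\ell_2$, as shown respectively by the Hilbert cube and by examples of Tukey [19], Gowda–Teboulle [10] and Simons [18, Example 7.5]. The hypothesis of (c) says that $0$ is in the quasi-interior of $\operatorname{dom}f-\operatorname{dom}g$. Conditions of this type go back to Borwein–Lewis [2], and the general duality theorems that use them need a further assumption [6].

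Incompleteness normally makes matters worse. After work of Klee [12] and Borwein–Tingley [5], Fonf [9] proved that every incomplete *separable* normed space contains a nonempty bounded closed convex set with no support points. Wachsmuth [20] gives other failures of convex analysis in incomplete spaces.

Part (e) concerns the separable quotient problem. Saxon and Wilansky [17] showed that its two assertions are equivalent for Banach spaces. Kąkol, Saxon and Todd [11] found barrelled locally convex spaces without infinite-dimensional separable quotients. For Banach spaces, a recent preprint [14] gives a counterexample under the continuum hypothesis, and proves that there is none if $\mathfrak c$ is real-valued measurable. We know of no earlier normed counterexample in ZFC, nor of an earlier infinite-dimensional normed space satisfying (a)–(d). Our proofs do not use [14].

In section 2, we introduce "thin" sets, and show that a closed convex set that is not thin has interior points relative to a flat of finite codimension. Section 3 contains a combinatorial result on intervals of integers, which is what makes additional axioms unnecessary. The space $X$ is constructed in section 4. Parts (a) and (e) of Theorem 1.1 are proved in section 5, and parts (b)–(d) in section 6. Section 7 discusses the limits of the result.

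Scalars are real throughout, and $\mathbb N=\{1,2,\dots\}$.

## 2. Thin sets

Fix a set $\Gamma$ of cardinality $\mathfrak c$, and let $H:=\ell_2(\Gamma)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We also use $\|x\|_\infty:=\sup_\gamma|x(\gamma)|$ and $\|x\|_1:=\sum_\gamma|x(\gamma)|$. If $A\subset\Gamma$, then $\ell_2(A)$ is the subspace of vectors supported in $A$. The closed unit ball of a subspace $M$ is $B_M$.

*Definition 2.1* A *block sequence* is a sequence $u=(u_n)$ of unit vectors of $H$ with finite, pairwise disjoint supports. We put
$$D(u):=\Big\{x\in H:\ \sup_N\sum_{n\le N}\langle x,u_n\rangle<\infty\Big\}.$$
A subset of $H$ is *thin* if it is contained in $D(u)$ for some block sequence $u$.

Lemma 2.2 is a variant of the description of compactly epi-Lipschitzian convex sets due to Borwein, Lucet and Mordukhovich [4].

**LEMMA 2.2** *Let $C\subset H$ be nonempty, closed, convex and not thin, and let $c\in C$. Then there is a closed subspace $M$ of finite codimension such that $C\subset c+M$ and $C$ has nonempty interior relative to $c+M$.*

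*Proof* Let $K:=(C-c)\cap B_H$, let $M$ be the closed span of $K$, and let $\sigma(v):=\sup_{k\in K}\langle k,v\rangle$. Every point of $C$ has the form $c+tk$ with $t>0$ and $k\in K$, so $C\subset c+M$.

We claim that there are a finite $\Phi\subset\Gamma$ and $\varepsilon\in\,]0,1]$ such that
$$v\in\ell_2(\Gamma\setminus\Phi)\ \Rightarrow\ \sigma(v)\ge\varepsilon\|v\|.\tag{2.1}$$
Otherwise, since $\sigma$ is continuous, we can choose a block sequence inductively so that $\sigma(u_n)\le2^{-n}$ and $|\langle c,u_n\rangle|\le 2^{-n}$. Then $\langle c+tk,u_n\rangle\le(1+t)2^{-n}$ for $t>0$ and $k\in K$, and $C$ is thin. This proves the claim.

Since $\sigma$ vanishes on $M^\perp$, (2.1) gives $\dim M^\perp\le|\Phi|$. Let $P$ be the orthogonal projection onto $\ell_2(\Gamma\setminus\Phi)$. The set $P(K)$ is weakly compact and convex, so by (2.1) it contains the closed $\varepsilon$-ball of $\ell_2(\Gamma\setminus\Phi)$. Hence $\varepsilon B_M\subset K+Z$, where $Z:=2B_M\cap\ell_2(\Phi)$ is compact.

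Choose a polytope $Z_0\subset\operatorname{span}K$ with $Z\subset Z_0+\frac\varepsilon2B_M$. Then $\varepsilon B_M\subset K+Z_0+\frac\varepsilon2B_M$. The set $K+Z_0$ is weakly compact and convex, so a comparison of support functions gives $\frac\varepsilon2B_M\subset K+Z_0$.

Finally, $Z_0\subset\operatorname{span}Q$ for some polytope $Q$ with $0\in Q\subset K$. If $k_0$ is in the relative interior of $Q$, then $Z_0\subset t(Q-k_0)$ for some $t>0$. Thus $\frac\varepsilon2B_M\subset(1+t)K-tk_0$, and $K$ has nonempty interior in $M$. ■

We shall use the near orthogonality of vectors that are spread out on very different scales, an idea familiar from Maurey–Rosenthal [13]. From now on, an *interval* is a set $[a,b]:=\{n\in\mathbb N:a\le n\le b\}$, where $a,b\in\mathbb N$ and $a\le b$.

*Definition 2.3* A vector $v\in H$ is *located in* $[a,b]$ if $\|v\|\le1$, $\|v\|_\infty\le a^{-2}$ and $\|v\|_1\le b$.

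This definition refers only to the sizes of the coordinates of $v$. It therefore allows us to compare vectors with unrelated supports.

**LEMMA 2.4** *If $v$ and $v'$ are located in disjoint intervals $[a,b]$ and $[a',b']$, then $|\langle v,v'\rangle|\le1/a$.*

*Proof* If $b'<a$, then $|\langle v,v'\rangle|\le b'/a^2\le1/a$. If $b<a'$, then $|\langle v,v'\rangle|\le b/a'^2\le1/a'\le1/a$. ■

For a block sequence $u$ and $n\in\mathbb N$, let
$$u[n]:=n^{-2}\sum_{m\le n^4}u_m.$$
This is a finitely supported unit vector with $\|u[n]\|_\infty\le n^{-2}$. Furthermore,
$$x\in D(u)\ \Rightarrow\ \text{there is }L\ge0\text{ such that }\langle x,u[n]\rangle\le L/n^2\text{ for all }n.\tag{2.2}$$

**LEMMA 2.5** *Let $A\subset\Gamma$, let $u^1,\dots,u^k$ be block sequences in $\ell_2(A)$, and let $a\in\mathbb N$. Then there are vectors $z_j^+,z_j^-$ $(j\le k)$, each of the form $u^j[n]$ with $n\ge a$, such that the following open subset of $\ell_2(A)$ is nonempty:*
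$$V:=\Big\{v\in\ell_2(A):\ \|v\|<1,\ \|v\|_\infty<a^{-2},\ \pm\langle v,z_j^\pm\rangle>\tfrac1{8k}\text{ for all }j\le k\text{ and both signs}\Big\}.$$

*Proof* The vectors $u^j[n]$ are finitely supported and tend uniformly to $0$ as $n\to\infty$. We can therefore choose the $2k$ vectors one after another so that their pairwise inner products have absolute value less than $1/(4k)$. Then $\frac1{4k}\sum_{j\le k}(z_j^+-z_j^-)\in V$. ■

## 3. Families of intervals

The main result of this section is Theorem 3.2. It places $\mathfrak c$ sequences of intervals, of arbitrarily prescribed minimal lengths, so that each sequence infinitely often avoids long initial parts of any finitely many of the others.

Let $\mathfrak d$ be the least cardinality of a family of functions $\mathbb N\to\mathbb N$ such that every function $\mathbb N\to\mathbb N$ is eventually bounded by a member of the family [1]. The cardinal $\mathfrak d$ is uncountable. We need two further facts.

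**(D1)** Given fewer than $\mathfrak d$ functions, there is a function that exceeds each of them infinitely often.

**(D2)** There are strictly increasing functions $\varphi_\xi$ $(\xi<\mathfrak d)$, with $\varphi_\xi(n)>n$, such that every function $\mathbb N\to\mathbb N$ is everywhere smaller than some $\varphi_\xi$.

The first is immediate from the definition. For the second, replace each member $f$ of a dominating family by the functions $n\mapsto m+f(1)+\dots+f(n)$, $m\in\mathbb N$. In this section, a superscript on a function denotes iteration.

**LEMMA 3.1** *Let $G_\xi:\mathbb N\to\mathbb N$ $(\xi<\mathfrak d)$ be strictly increasing. Then there are intervals $J_{\xi,k}=[p_\xi(k),G_\xi(p_\xi(k))]$ $(\xi<\mathfrak d,\ k\in\mathbb N)$ with*
$$p_\xi(k+1)>2^{\max J_{\xi,k}}\tag{3.1}$$
*such that, for all $\eta<\mathfrak d$ and all finite $\Phi\subset\mathfrak d\setminus\{\eta\}$, the following set is infinite:*
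$$T(\eta,\Phi):=\{k\ge2:\ J_{\eta,k}\cap J_{\zeta,l}=\emptyset\text{ whenever }\zeta\in\Phi\text{ and }l\le\max J_{\eta,k-1}\}.$$

*Proof* We use recursion on $\xi$. Suppose that $p_\eta$ has been chosen for all $\eta<\xi$, and that the conclusion holds whenever $\Phi\cup\{\eta\}\subset\xi$. We introduce two kinds of auxiliary functions.

For each nonempty finite $\Phi\subset\xi$, let
$$\theta_\Phi(n):=\max_{\zeta\in\Phi}\max J_{\zeta,G_\xi(n)}\qquad\text{and}\qquad h_\Phi(k):=\theta_\Phi^k(k).$$
The function $\theta_\Phi$ is strictly increasing.

For each $\eta<\xi$ and each finite $\Phi\subset\xi\setminus\{\eta\}$, choose $k_1<k_2<\cdots$ in $T(\eta,\Phi)$ so that
$$\min J_{\eta,k_{m+1}}>G_\xi(\max J_{\eta,k_m}),\tag{3.2}$$
and let $h_{\eta,\Phi}(n):=\max J_{\eta,k_{2n}}$.

There are fewer than $\mathfrak d$ functions $h_\Phi$ and $h_{\eta,\Phi}$. By (D1), some function $p_\xi$ exceeds each of them infinitely often. Increasing its values, we can also ensure (3.1). Two new cases of the conclusion must now be checked.

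First, consider $T(\xi,\Phi)$ with $\Phi\subset\xi$. We may suppose that $\Phi\ne\emptyset$. If $k\ge2$ and $k\notin T(\xi,\Phi)$, then $p_\xi(k)\le\theta_\Phi(p_\xi(k-1))$. If this held for all $k>k_0$, we would have
$$p_\xi(k)\le\theta_\Phi^{k-k_0}(p_\xi(k_0))\le h_\Phi(k)$$
for all large $k$, contrary to the choice of $p_\xi$. So $T(\xi,\Phi)$ is infinite.

Second, consider $T(\eta,\Phi\cup\{\xi\})$ with $\eta<\xi$ and $\Phi\subset\xi\setminus\{\eta\}$. By (3.2), an interval of the form $[p,G_\xi(p)]$ meets at most one of the intervals $J_{\eta,k_m}$. Suppose that $p_\xi(n)>h_{\eta,\Phi}(n)$. Then $J_{\xi,l}$ can meet one of $J_{\eta,k_1},\dots,J_{\eta,k_{2n}}$ only if $l<n$. Hence more than $n$ of the numbers $k_1,\dots,k_{2n}$ belong to $T(\eta,\Phi\cup\{\xi\})$. Since $n$ can be arbitrarily large, this set is infinite. ■

To pass from $\mathfrak d$ sequences to $\mathfrak c$ sequences, we subdivide the intervals according to the levels of the binary tree.

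**THEOREM 3.2** *Let $g_\gamma:\mathbb N\to\mathbb N$ $(\gamma\in\Gamma)$. Then there are intervals $I_{\gamma,k}=[a_{\gamma,k},b_{\gamma,k}]$ $(\gamma\in\Gamma,\ k\in\mathbb N)$ with*
$$b_{\gamma,k}\ge g_\gamma(a_{\gamma,k})\qquad\text{and}\qquad a_{\gamma,k+1}>2^{b_{\gamma,k}}\tag{3.3}$$
*such that, for all $\gamma\in\Gamma$ and all finite $\Phi\subset\Gamma\setminus\{\gamma\}$, there are infinitely many $k\ge2$ for which*
$$\beta\in\Phi\text{ and }l\le b_{\gamma,k-1}\ \Rightarrow\ I_{\gamma,k}\cap I_{\beta,l}=\emptyset.\tag{3.4}$$

*Proof* Take $\varphi_\xi$ from (D2), and apply Lemma 3.1 with $G_\xi(n):=\varphi_\xi^{2^n}(n)$. For each $\gamma$, choose $\xi(\gamma)$ with $g_\gamma<\varphi_{\xi(\gamma)}$. Choose distinct sequences $r_\gamma\in\{0,1\}^{\mathbb N}$, and put
$$m(\gamma,k):=\sum_{i\le k}r_\gamma(i)2^{i-1}<2^k.$$
Writing $\xi=\xi(\gamma)$ and $m=m(\gamma,k)$, define
$$I_{\gamma,k}:=\big[\varphi_\xi^m(p_\xi(k)),\ \varphi_\xi^{m+1}(p_\xi(k))-1\big].$$
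Since $p_\xi(k)\ge k$, we have $I_{\gamma,k}\subset J_{\xi,k}$. So (3.3) follows from (3.1) and the choice of $\xi(\gamma)$.

Given $\gamma$ and $\Phi$, let $\Phi':=\{\xi(\beta):\beta\in\Phi\}\setminus\{\xi(\gamma)\}$. Take any $k\in T(\xi(\gamma),\Phi')$ so large that $m(\beta,k)\ne m(\gamma,k)$ for all $\beta\in\Phi$. If $\xi(\beta)\ne\xi(\gamma)$, then (3.4) follows from the definition of $T(\xi(\gamma),\Phi')$. If $\xi(\beta)=\xi(\gamma)$, then $I_{\gamma,k}$ misses $I_{\beta,l}$ for $l\ne k$ by (3.1), and it misses $I_{\beta,k}$ because $m(\beta,k)\ne m(\gamma,k)$. ■

## 4. The construction of the space

All parts of Theorem 1.1 will be deduced from the following result.

**THEOREM 4.1** *There is a dense subspace $X$ of $H$ that is a Baire space and has the following property: for any sequence $C_1,C_2,\dots$ of thin subsets of $X$, there exists $\delta\in\Gamma$ such that $x(\delta)=0$ for all $x\in\bigcup_iC_i$.*

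*Proof* **Step 1: indexing.** There are $\mathfrak c$ sequences of block sequences. List them as $(u^{\delta,i})_{i\in\mathbb N}$, $\delta\in\Gamma$. Call $A\subset\Gamma$ *saturated* if it is nonempty and countable, and $u^{\delta,i}$ lies in $\ell_2(A)$ for all $\delta\in A$ and $i\in\mathbb N$. Every countable subset of $\Gamma$ is contained in a saturated set, and a countable union of saturated sets is saturated.

Consider all quadruples $(A,(O_k)_{k\in\mathbb N},q,\rho)$ in which $A$ is saturated, each $O_k$ is a dense open subset of $\ell_2(A)$, $q\in\ell_2(A)$ is finitely supported, and $0<\rho\le1$. Since each $\ell_2(A)$ is separable, there are $\mathfrak c$ such quadruples. List them as $(A_\gamma,(O_{\gamma,k}),q_\gamma,\rho_\gamma)$, $\gamma\in\Gamma$.

**Step 2: the functions $g_\gamma$.** Fix $\gamma$, and omit it from the notation for its quadruple. Let $u^1,u^2,\dots$ enumerate the block sequences $u^{\delta,i}$ with $\delta\in A$ and $i\in\mathbb N$.

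For each finite strictly increasing sequence $s$ in $\mathbb N$, we define a finitely supported $y_s\in\ell_2(A)$ and a number $\rho_s>0$. Start with $y_\emptyset:=q$ and $\rho_\emptyset:=\rho$. Suppose that $s$ has length $k\ge1$ and last term $a$, and let $s'$ be $s$ without its last term. Lemma 2.5, applied to $u^1,\dots,u^k$ and $a$, gives vectors $z^\pm_{s,j}$ and a nonempty open set $V_s$. Since $O_k$ is dense and open, there is a finitely supported $v_s\in V_s$ such that
$$y_s:=y_{s'}+\tfrac12\rho_{s'}v_s\in O_k.$$
Choose $0<\rho_s\le\rho_{s'}/2$ so that $y_s+\rho_sB_{\ell_2(A)}\subset O_k$.

Only finitely many sequences $s$ have a given last term $a$. Let $g_\gamma(a)$ be an integer that bounds all the numbers
$$\|v_s\|_1,\qquad\|z_{s,j}^\pm\|_1\ \ (j\le k),\qquad16(k+1)/\rho_s,\tag{4.1}$$
where $s$ runs over these sequences and $k$ is the length of $s$.

**Step 3: the vectors $x_\gamma$.** Apply Theorem 3.2 to the functions $g_\gamma$. For a fixed $\gamma$, let $s(k):=(a_{\gamma,1},\dots,a_{\gamma,k})$ and $s(0):=\emptyset$. Using the objects chosen for $\gamma$ in Step 2, put
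$$v_{\gamma,k}:=v_{s(k)},\qquad z^\pm_{\gamma,k,j}:=z^\pm_{s(k),j},\qquad c_{\gamma,k}:=\tfrac12\rho_{s(k-1)}\le2^{-k}.$$
Define
$$x_\gamma:=q_\gamma+\sum_{k\ge1}c_{\gamma,k}v_{\gamma,k}\in\ell_2(A_\gamma),\qquad X:=\operatorname{span}\{x_\gamma:\gamma\in\Gamma\}.$$
We have $\|x_\gamma-y_{s(k)}\|\le\rho_{s(k)}$ for all $k\ge0$. Consequently,
$$\|x_\gamma-q_\gamma\|\le\rho_\gamma\qquad\text{and}\qquad x_\gamma\in\bigcap_kO_{\gamma,k}.\tag{4.2}$$

By (3.3) and (4.1), the vectors $v_{\gamma,k}$ and $z^\pm_{\gamma,k,j}$ are located in $I_{\gamma,k}$. For $k\ge2$, the same bounds give $b_{\gamma,k-1}\ge16k/\rho_{s(k-1)}=8k/c_{\gamma,k}$. Hence
$$\pm c_{\gamma,k}\langle v_{\gamma,k},z^\pm_{\gamma,k,j}\rangle\ge1/b_{\gamma,k-1}\qquad(k\ge2,\ j\le k).\tag{4.3}$$

**Step 4: $X$ is dense and Baire.** Let $U_1,U_2,\dots$ be dense open subsets of $H$, let $q\in H$ be finitely supported, and let $0<\rho\le1$. Choose saturated sets $A^1\subset A^2\subset\cdots$ containing the support of $q$, in such a way that, for all $k$ and $n$, the closure of $U_k\cap\ell_2(A^{n+1})$ contains $\ell_2(A^n)$. This is possible because $\ell_2(A^n)$ is separable and every vector of $H$ has countable support.

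Let $A:=\bigcup_nA^n$. Then $(A,(U_k\cap\ell_2(A))_k,q,\rho)$ is one of our quadruples. By (4.2), $X\cap\bigcap_kU_k$ contains a point within $\rho$ of $q$. Thus $X\cap\bigcap_kU_k$ is dense in $H$, and in particular so is $X$. Every dense open subset of $X$ is the trace of a dense open subset of $H$, so $X$ is a Baire space.

**Step 5: thin sets.** Let $C_1,C_2,\dots$ be thin subsets of $X$. Choose $\delta$ so that $C_i\subset D(u^{\delta,i})$ for all $i$. Suppose, for a contradiction, that $x\in C_i$ and $x(\delta)\ne0$.

Write $x=\sum_{\beta\in\Psi}t_\beta x_\beta$, where $\Psi$ is finite and all $t_\beta\ne0$. For some $\gamma\in\Psi$ we have $x_\gamma(\delta)\ne0$, and so $\delta\in A_\gamma$. Thus $u^{\delta,i}$ occurs, say as $u^j$, in the enumeration made for $\gamma$ in Step 2.

Let $k\ge\max\{j,2\}$ satisfy (3.4) with $\Phi:=\Psi\setminus\{\gamma\}$. Put $a:=a_{\gamma,k}$ and $b:=b_{\gamma,k-1}$, so that $1/a<2^{-b}$. Let $z:=z^+_{\gamma,k,j}$ if $t_\gamma>0$, and $z:=z^-_{\gamma,k,j}$ if $t_\gamma<0$. We estimate the terms of $\langle x,z\rangle$.

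For all $\beta\in\Psi$,
$$|\langle q_\beta,z\rangle|\le\|q_\beta\|_1a^{-2}\le\|q_\beta\|_12^{-b}.$$
For $\beta\in\Phi$, we use (3.4) and Lemma 2.4 when $l\le b$, and the Cauchy–Schwarz inequality when $l>b$. This gives
$$\sum_lc_{\beta,l}|\langle v_{\beta,l},z\rangle|\le\frac1a+\sum_{l>b}2^{-l}\le2\cdot2^{-b}.$$
The intervals $I_{\gamma,l}$ $(l\in\mathbb N)$ are pairwise disjoint, so Lemma 2.4 also gives
$$\sum_{l\ne k}c_{\gamma,l}|\langle v_{\gamma,l},z\rangle|\le\frac1a\le2^{-b}.$$
The remaining term is controlled by (4.3). With $R:=\sum_{\beta\in\Psi}|t_\beta|(\|q_\beta\|_1+2)$, we obtain
$$\langle x,z\rangle\ge|t_\gamma|/b-R\,2^{-b}.$$

On the other hand, $x\in D(u^j)$ and $z=u^j[n]$ for some $n\ge a$. By (2.2), $\langle x,z\rangle\le L\,2^{-b}$, where $L$ does not depend on $k$. Hence
$$|t_\gamma|\le(R+L)\,b\,2^{-b}.$$
There are infinitely many admissible $k$, so $b$ can be arbitrarily large. This forces $t_\gamma=0$, a contradiction. ■

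## 5. Support points and separable quotients

For the rest of the article, $X$ is the space of Theorem 4.1. We identify $X^*$ with $H$. Since $X$ is dense, every functional $x\mapsto x(\delta)$ is nonzero on $X$.

**LEMMA 5.1** *Let $C$ be a nonempty closed convex subset of $X$ that is not thin. Then there are $c\in C$, $\varepsilon>0$ and a closed subspace $M$ of finite codimension in $H$ such that*
$$c+(X\cap\varepsilon B_M)\subset C\subset c+M.$$

*Proof* Apply Lemma 2.2 to the closure $\overline C$ of $C$ in $H$. Since $C$ is dense in $\overline C$, it contains a relative interior point $c$ of $\overline C$. The result follows because $\overline C\cap X=C$. ■

**THEOREM 5.2** *Let $C$ be a nonempty closed convex subset of $X$. Then either $C$ has nonempty interior, or it lies in a closed hyperplane. In both cases, every boundary point of $C$ is a support point.*

*Proof* If $C$ is thin, it lies in a closed hyperplane by Theorem 4.1. Otherwise, apply Lemma 5.1. If $M=H$, then $C$ has nonempty interior. If $M\ne H$, then any nonzero element of $M^\perp$ is constant on $C$.

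A convex set with nonempty interior is supported at its boundary points by the Hahn–Banach theorem. A set lying in a closed hyperplane is supported at all its points. ■

We shall use the following observation twice. Let $f$ be proper and convex, and let $\lambda>\inf f$ be real. Then
$$\operatorname{dom}f\subset\operatorname{aff}\{x:f(x)\le\lambda\}.\tag{5.1}$$
Indeed, if $f(x_0)<\lambda$ and $x\in\operatorname{dom}f$, then $f\le\lambda$ on an initial part of the segment from $x_0$ to $x$.

**COROLLARY 5.3** *Let $f$ be proper, convex and lower semicontinuous on $X$, and suppose that $\operatorname{dom}f$ lies in no closed hyperplane. Then $\operatorname{int}\operatorname{dom}f\ne\emptyset$, and $f$ is continuous on this set. In particular, if $\operatorname{dom}f$ is dense, then $f$ is finite and continuous on $X$.*

*Proof* By (5.1) and Theorem 5.2, $f$ is bounded above on a nonempty open set. This gives the first assertion. The second follows because a dense convex set with nonempty interior is the whole space. ■

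**THEOREM 5.4**

(a) *Any countably many closed subspaces of infinite codimension in $X$ lie in a common closed hyperplane.*

(b) *If $N$ is a closed subspace of $X$ and $X/N$ is separable, then $X/N$ is finite-dimensional. In particular, $X\ne H$.*

(c) *Every dense subspace of $X$ is barrelled.*

*Proof* (a) By Lemma 5.1, a closed subspace of $X$ that is not thin contains $X\cap M$ for some $M$ of finite codimension. So the given subspaces are thin, and Theorem 4.1 applies.

(b) Choose $w_1,w_2,\dots\in X$ whose classes are dense in $X/N$. Then $N$ and the subspaces $\mathbb Rw_i$ together span a dense subspace of $X$. By (a), $N$ has finite codimension.

(c) Let $Y$ be a dense subspace of $X$, and let $B$ be a closed, convex, symmetric, absorbing subset of $Y$. The closure $B'$ of $B$ in $X$ lies in no closed hyperplane. By Theorem 5.2 and symmetry, $B'$ is a neighborhood of $0$ in $X$. Hence $B=B'\cap Y$ is a neighborhood of $0$ in $Y$. ■

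## 6. Fenchel duality and Lagrange multipliers

We need the following result of Rockafellar [15, Theorem 17(a)], in the form derived from the Hahn–Banach–Lagrange theorem in [18, Theorem 9.1(c)].

**LEMMA 6.1** *Let $V$ be a vector space, $E$ be a locally convex space, and $F:V\times E\to[-\infty,\infty]$ be convex. Suppose that $y\mapsto\inf_{x\in V}F(x,y)$ is bounded above on a neighborhood of $0$. Then there exists $z^*\in E^*$ such that*
$$\inf_{(x,y)\in V\times E}[F(x,y)+\langle y,z^*\rangle]=\inf_{x\in V}F(x,0).$$

As usual, $f^*(x^*):=\sup_X(x^*-f)$. The next theorem shows that, in $X$, a vertical hyperplane is the only possible obstruction to Fenchel duality for proper convex lower semicontinuous functions.

**THEOREM 6.2** *Let $f,g$ be proper, convex and lower semicontinuous on $X$, and suppose that $\operatorname{dom}f$ and $\operatorname{dom}g$ cannot be separated. Then $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and* (1.1) *holds for all $x^*\in X^*$.*

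*Proof* Replacing $g$ by $g-x^*$, we may suppose that $x^*=0$. Fix a real $\lambda>\max\{\inf f,\inf g\}$. If $\{f\le\lambda\}$ and $\{g\le\lambda\}$ were both thin, then Theorem 4.1 and (5.1) would give a nonzero functional vanishing on both domains. This is excluded by hypothesis. By symmetry, we may suppose that $\{f\le\lambda\}$ is not thin. Lemma 5.1 and (5.1) then give $c$, $\varepsilon$ and $M$ such that
$$f\le\lambda\text{ on }c+(X\cap\varepsilon B_M)\qquad\text{and}\qquad\operatorname{dom}f\subset c+M.$$

The image of $\operatorname{dom}g$ affinely spans the finite-dimensional space $H/M$. Otherwise, some nonzero $v\in M^\perp$ would be constant on each domain, and $v$ or $-v$ would separate them. Choose $w_0,\dots,w_d\in\operatorname{dom}g$ whose images form an affine basis of $H/M$. Then $X$ is the topological direct sum of $X\cap M$ and $\operatorname{span}\{w_i-w_0:1\le i\le d\}$. Hence
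$$W:=c+(X\cap\varepsilon B_M)-\operatorname{conv}\{w_0,\dots,w_d\}$$
has nonempty interior in $X$.

Let $F(x,y):=f(x+y)+g(x)$ and $h(y):=\inf_{x\in X}F(x,y)$. Then $h$ is convex,
$$\{h<\infty\}=\operatorname{dom}f-\operatorname{dom}g,\qquad\text{and}\qquad h\le\lambda+\max_ig(w_i)\text{ on }W.$$
So the convex set $\operatorname{dom}f-\operatorname{dom}g$ has interior points. If $0$ were not one of them, the Hahn–Banach theorem would separate the two domains. Thus $0$ is an interior point, and in particular the domains meet.

Take $w\in\operatorname{int}W$ and $\tau>0$ with $h(-\tau w)<\infty$. By convexity, $h$ is bounded above on $\frac{\tau}{1+\tau}(W-w)$, which is a neighborhood of $0$. Lemma 6.1 now gives $z^*\in X^*$ such that
$$-f^*(-z^*)-g^*(z^*)=\inf_X(f+g)=-(f+g)^*(0).$$
Since $(f+g)^*(y^*+z^*)\le f^*(y^*)+g^*(z^*)$ always holds, this proves (1.1). ■

**COROLLARY 6.3** *Any two disjoint nonempty closed convex subsets of $X$ can be separated.*

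*Proof* Otherwise, Theorem 6.2 applied to their indicator functions would show that they meet. ■

For proper convex lower semicontinuous $f$ and $g$, let $\Sigma(f,g)$ be the set of those $x^*$ for which (1.1) holds, with the minimum attained. In the terminology of [18, section 7], $x^*\in\Sigma(f,g)$ means that $f$ and $g-x^*$ satisfy Fenchel duality. The pair is *totally Fenchel unstable* if $\Sigma(f,g)=\{0\}$. Our next result is the analog for $X$ of the theorem of Boţ and Löhne [7].

**THEOREM 6.4** *Let $f,g$ be proper, convex and lower semicontinuous on $X$. Then there exists $v\in X^*\setminus\{0\}$ such that $\Sigma(f,g)+\mathbb Rv=\Sigma(f,g)$. In particular, the pair is not totally Fenchel unstable.*

*Proof* If the domains are disjoint, then $(f+g)^*\equiv-\infty$ and $\Sigma(f,g)=\emptyset$. If they cannot be separated, then $\Sigma(f,g)=X^*$ by Theorem 6.2. In these cases any $v\ne0$ will do.

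In the remaining case, the domains meet, and there are $v\ne0$ and $\alpha\in\mathbb R$ with $v\le\alpha$ on $\operatorname{dom}f$ and $v\ge\alpha$ on $\operatorname{dom}g$. For $t\ge0$,
$$f^*(y^*+tv)\le f^*(y^*)+t\alpha,\qquad g^*(z^*-tv)\le g^*(z^*)-t\alpha.$$
Since $v=\alpha$ on $\operatorname{dom}(f+g)$, we also have
$$(f+g)^*(x^*\pm tv)=(f+g)^*(x^*)\pm t\alpha.$$
Thus, if $(y^*,z^*)$ realizes (1.1) at $x^*$, then $(y^*+tv,z^*)$ realizes it at $x^*+tv$, and $(y^*,z^*-tv)$ realizes it at $x^*-tv$. ■

This completes the proof of Theorem 1.1. We add a consequence for constrained minimization: for closed cones in $X$, the interior point in the Slater condition can be replaced by a strictly negative point.

**COROLLARY 6.5** *Let $\preceq$ be a vector ordering of $X$ whose negative cone $N$ is closed. Let $C$ be a convex subset of a vector space, $k:C\to\mathbb R$ be convex, and $j:C\to X$ be convex with respect to $\preceq$. Suppose that $\mu:=\inf_{j^{-1}N}k\in\mathbb R$, and that there is $x_0\in j^{-1}N$ such that $\langle j(x_0),x^*\rangle<0$ whenever $x^*\ne0$ and $\sup_Nx^*\le0$. Then there exists $z^*\in X^*$ such that*
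$$\sup_Nz^*\le0\qquad\text{and}\qquad\inf_{x\in C}[\langle j(x),z^*\rangle+k(x)]=\mu.$$

*Proof* The hypothesis implies that $j(x_0)$ is not a support point of $N$. By Theorem 5.2, $j(x_0)\in\operatorname{int}N$. This is the classical Slater condition, under which such a multiplier exists [18, Theorem 10.3]. ■

## 7. The limits of the result

*Remark 7.1* By [14], every infinite-dimensional Banach space has an infinite-dimensional separable quotient if $\mathfrak c$ is real-valued measurable. So, provided that a measurable cardinal is consistent, ZFC cannot supply an infinite-dimensional Banach space with property (e) of Theorem 1.1.

*Remark 7.2* The density $\mathfrak c$ cannot be lowered in ZFC. The following argument is essentially that of Saxon and Sánchez Ruiz [16].

Let $\mathfrak b$ be the least cardinality of a family of functions $\mathbb N\to\mathbb N$ with no common eventual bound. Let $E$ be an infinite-dimensional normed space with a dense subset $Z$ of cardinality less than $\mathfrak b$. The Josefson–Nissenzweig theorem [8, Chapter XII] gives a weak* null sequence $(x_n^*)$ of functionals of norm one. Since $|Z|<\mathfrak b$, we can pass to a subsequence such that, for each $z\in Z$, $|\langle z,x_n^*\rangle|\le2^{-n}$ for all large $n$. The set
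$$\{x\in E:\ |\langle x,x_n^*\rangle|\le2^{-n}\text{ for all }n\}$$
is then closed, convex and symmetric, with empty interior and dense span. So $E$ fails property (a) of Theorem 1.1. Under Martin's axiom $\mathfrak b=\mathfrak c$ [1], and this applies to every infinite-dimensional normed space of density less than $\mathfrak c$.

*Problem 7.3* Does ZFC prove that there are inner product spaces of arbitrarily large density with properties (a)–(e) of Theorem 1.1?
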